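# Divide and Orthogonalize in Time: Continual Learning at the Full-Rank Rate with Θ(log² m) Local Projections per Step

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local model space projection (Shang et al., UAI 2025) makes projection-based continual learning cheaper by replacing an old task's subspace with $m$ local low-rank spaces. Its convergence bound covers one local space, needs a step size of order $1/K$ for $K$ steps, and has a residual that does not vanish. We give a projected update that protects all $m$ spaces with $O(\log^2 m)$ local projections per step and a constant step size. For smooth non-convex losses, every run attains the $O(1/K)$ stationarity bound of exact full-rank projection. Expected forgetting is at most a prescribed fraction of the progress on the new task, however long training lasts. Optimal general-purpose variance reduction uses order $\sqrt m$ local projections per step for the same rate. We prove that $\Omega(\log^2 m)$ are necessary for gradient projection methods. We also give optimal convex rates and an extension to many tasks.

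## 1 INTRODUCTION

A continual learner meets its tasks one after another and has to fit each without undoing the earlier ones. Orthogonal projection methods do this by deleting from every gradient its component in the subspace used by the old tasks [Farajtabar et al., 2020, Saha et al., 2021]. For a layer of width $n$, building and applying the projector can take order $n^3$ operations. Shang et al. [2025] therefore proposed local model space projection (LMSP), which works with $m$ local spaces of small rank. Their main result, Theorem 3.4, concerns gradient descent on a new task with one local space projected out. It asserts convergence to the joint minimizer for convex losses, and to a stationary point of the joint loss otherwise.

Two difficulties remain. The first is the guarantee itself. It requires Lipschitz losses, a gradient alignment condition and a step size of order $1/K$, and its non-convex bound has a term that does not decrease with $K$. Section 4 shows that the convergence assertions fail as stated. It also shows that the stored spaces and gradient do not contain enough information to locate a joint optimum. We therefore aim at what the full-rank method delivers: optimality or stationarity of the joint loss along all directions that the old task does not use.

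The second difficulty is to protect all $m$ spaces while touching few of them. A step can leak into every space that it does not inspect, and these leaks accumulate. Even if half of the spaces are projected out at each step, the ratio of forgetting to progress can grow linearly in $K$.

We address both difficulties with a new update that divides the *trajectory* into dyadic blocks and orthogonalizes against one sampled vector per block. Our contributions are as follows.

- **Convergence without a residual.** The update removes $O(\log m)$ directions, computed with $O(\log^2m)$ local projections per step. It has the full-rank $O(1/K)$ stationarity guarantee, and its ratio of forgetting to progress is bounded independently of $K$ and $m$ (Theorem 3.3). No Lipschitz or alignment condition is needed.
- **A matching lower bound.** Every gradient projection method with this guarantee at the standard step size needs $\Omega(\log^2m)$ local projections per step. Among all algorithms, our trade-off between forgetting, accuracy and projections is optimal up to a squared logarithm when $m$ is large (Theorem 3.5).
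- **Convex losses and many tasks.** With $K$ gradients and $N$ local projections, we obtain the optimal convex rate $O(1/K^2+1/N)$ and a comparison with the unrestricted joint optimum (Theorem 3.6). For $T$ tasks, the non-convex update costs $O(\log^2(Tm))$ local projections per step (Corollary 3.7).

## 2 RELATED WORK

**1) Projection-Based Continual Learning.** The theorem of Shang et al. [2025] adapts the two-task analysis of Lin et al. [2022]. Doan et al. [2021] and Min et al. [2023] analyze compressed versions of the old subspace, with errors governed by what the compression discards. Sin et al. [2026] bound forgetting and stationarity together, given exact projections onto the set that preserves the old task. A-GEM [Chaudhry et al., 2019] projects against a single gradient sampled from old data. Our update keeps all the local spaces, but never forms their joint projector and uses no old data.

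**2) Sampled Constraints and Variance Reduction.** Random feasibility methods sample constraints in convex problems [Nedić, 2011, Chakraborty and Nedić, 2026]. Huang et al. [2025] obtain $O(\varepsilon^{-4})$ sample complexity for non-convex problems with random linear constraints. They also allow a noisy objective and use a different stationarity criterion.

The strongest baseline we know for our problem adds a quadratic penalty for each local space and runs SPIDER [Fang et al., 2018] or PAGE [Li et al., 2021] on the resulting finite sum. Peng et al. [2026] proved that these methods are optimal for general sums of smooth functions. Table 1 gives the comparison. We avoid their lower bound because we use the structure of the penalty and need stationarity only along the unused directions.

*Table 1: Local projections used to reach a projected gradient of norm $\varepsilon$ with controlled forgetting. Here $H$ is the smoothness constant and $\Delta$ is the initial gap of the new task. In the notation of Section 3, $\rho=H$ and $g_1(W^{(0)})=0$.*

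| Method | Local projections |
|---|---|
| Gradient descent on the penalized loss | $O(m\,H\Delta/\varepsilon^2)$ |
| SPIDER or PAGE on the penalized loss | $O(m+\sqrt m\,H\Delta/\varepsilon^2)$ |
| **Theorem 3.3** | $O(\log^2 m\cdot H\Delta/\varepsilon^2)$ |

**3) Techniques We Build On.** Cancelling the cross terms of a quadratic form by orthogonality is the idea behind conjugate directions [Hestenes and Stiefel, 1952]. Our dyadic schedule is the binary counter of Dwork et al. [2010] and Chan et al. [2011]. Trees were used for variance reduction by Asi et al. [2021] and Arora et al. [2023]. The new ingredient is that separate orthogonality constraints at the lower levels of the tree control the variance at the higher levels.

Our logarithmic lower bound rests on the large nuclear norm of the prefix-sum matrix, as does the counting lower bound of Henzinger et al. [2023]. The convex results use the accelerated scheme of Auslender and Teboulle [2006] and Lan [2012]. Theorem 3.6 adapts the minibatch analysis of Woodworth and Srebro [2021].

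## 3 A DYADIC LOCAL PROJECTION APPROACH

Section 3.1 fixes the setting, Section 3.2 constructs the projectors, and Section 3.3 turns them into updates. Section 3.4 states the guarantees.

### 3.1 LOCAL SPACES AND TASK LOSSES

Parameters lie in a finite-dimensional Euclidean space. The old and new tasks have losses $\mathcal L_1,\mathcal L_2$ with gradients $g_1,g_2$. The joint loss is $\mathcal F=\mathcal L_1+\mathcal L_2$, and $W^{(0)}$ is the model after the old task. As in LMSP, the learner stores $g_1(W^{(0)})$ and local spaces $S_1,\dots,S_m$, indexed by *anchors*.

Let $P_q$ be the orthogonal projector onto $S_q$. A *local projection* is one evaluation $x\mapsto P_qx$. For an $n\times n$ layer and an orthonormal local basis $\mathbf S^{(q)}$ of rank $r$, we have $P_qW=W\mathbf S^{(q)}\mathbf S^{(q)\top}$, which costs $O(n^2r)$.

Put $S=S_1+\dots+S_m$, let $\Pi$ be the orthogonal projector onto $S^\perp$, and define
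$$A=\frac1m\sum_{q=1}^mP_q,\qquad \Phi(x)=\langle x,Ax\rangle=\frac1m\sum_{q=1}^m\|P_qx\|^2 .$$
The full-rank update is $W\leftarrow W-\alpha\Pi g_2(W)$.

**Assumption 3.1.** (a) $\mathcal L_2$ is $H$-smooth. (b) $g_1(W)\in S$ for all $W$, and $\rho>0$ is such that, for all $x$,
$$\mathcal L_1(W^{(0)}+x)\le \mathcal L_1(W^{(0)})+\langle g_1(W^{(0)}),x\rangle+\tfrac\rho2\Phi(x).\tag{1}$$

The condition $g_1(W)\in S$ says that the local spaces together cover the directions used by the old task. Shang et al. [2025, Appendix B] use the same property for the global subspace. Given this condition, (1) holds with some finite $\rho$ for every smooth $\mathcal L_1$, because $\Phi$ is positive definite on $S$. If $\mathcal L_1$ is an average of $m$ local losses, and the $q$-th is an $H$-smooth function of $P_qW$, then $\rho=H$ works whatever the angles between the spaces.

### 3.2 PROJECTOR CONSTRUCTION

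**1) The Basic Idea.** If the current displacement is $x$ and the next increment is $s$, then
$$\Phi(x+s)=\Phi(x)+\Phi(s)+2\langle Ax,s\rangle .$$
Keeping $s$ orthogonal to the single vector $Ax$ removes the cross term. Since $Ax\in S$, this blocks no direction of $S^\perp$. However, computing $Ax$ takes $m$ local projections.

We instead split $x$ into sums over dyadic blocks of time. For each block we estimate the image of its sum under $A$, using a number of anchors proportional to the block's length. Later increments are made orthogonal to *each estimate separately*. This keeps $\Phi$ small on every block, which in turn bounds the variance of that block's estimate.

For a set $I$ of rounds, write $s_I=\sum_{t\in I}s_t$.

> **Algorithm 1: Dyadic projection rule.**
> Input: the number of rounds $R$. Set $\ell=\lceil\log_2\min\{m,R\}\rceil$. Start a list containing only $g_1(W^{(0)})$.
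>
> For $t=1,\dots,R$:
> 1. Announce the projector $Q_t$ onto the orthogonal complement of the list. Receive an increment $s_t\in\operatorname{range}Q_t$. If $t=R$, stop.
> 2. Let $2^j$ be the largest power of two dividing $t$.
> 3. If $j<\ell$, delete the vectors of levels $0,\dots,j-1$. Let $I=(t-2^j,t]$ and draw $2\ell|I|$ independent uniform anchors $q$. Append the average $z_I$ of the vectors $P_qs_I$, with level $j$.
> 4. If $j\ge\ell$, delete everything except $g_1(W^{(0)})$ and append $As_{[1,t]}$, computed exactly.

**Lemma 3.2.** *Every $Q_t$ satisfies $\operatorname{range}Q_t\supseteq S^\perp$. For any bounded increments, each chosen with knowledge of all earlier random draws,*
$$\mathbb E\,\Phi\Big(\sum_{t=1}^Rs_t\Big)\le4\,\mathbb E\sum_{t=1}^R\|s_t\|^2 .$$

Without the constraints, the factor $4$ would have to be replaced by $R$. The proof is in Appendix A.

**2) Computation Complexity Analysis.** In the first $t$ rounds, level $j$ is sampled at most $(t+2^j)/2^{j+1}$ times, and only if $2^j\le t$. Step 3 thus uses at most $\sum_j\ell(t+2^j)\le(\ell^2+2\ell)t$ local projections. Step 4 occurs only if $2^\ell<R$. In that case $m\le2^\ell$, so it uses at most $t$. The total is at most
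$$(\ell+1)^2\,t.\tag{2}$$

The list has at most $\ell+2$ vectors and changes in last-in, first-out order. An orthonormal basis for it, and the block sums, can therefore be maintained with $O(\ell+1)$ vector operations per round. For an $n\times n$ layer and $m\ge2$, a round takes amortized time $O(n^2r\log^2m)$, even if the local bases together span order $n$ dimensions. The extra memory is $O(n^2\log m)$.

### 3.3 CONTINUAL LEARNING WITH DYADIC PROJECTION

Each gradient is used for $J\ge1$ consecutive rounds of Algorithm 1, so $R=JK$. Sums over $t$ below run over the rounds of the current step.

**Update 1 (General Losses).** At step $k=0,\dots,K-1$, submit $s_t=-\frac\alpha JQ_tg_2(W^{(k)})$ and set $W^{(k+1)}=W^{(k)}+\sum_ts_t$.

For $J=1$, this is an ordinary orthogonal projection step that removes at most $\ell+2$ directions.

**Update 2 (Convex Losses).** Fix a radius $D$. Let $a_k=k/(2H)$, $A_k=\sum_{i\le k}a_i$ and $x_0=v_0=0$. For $k=1,\dots,K$, put
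$$y_k=\frac{A_{k-1}x_{k-1}+a_kv_{k-1}}{A_k},\qquad x_k=\frac{A_{k-1}x_{k-1}+a_kv_k}{A_k},\qquad W^{(k)}=W^{(0)}+x_k.\tag{3}$$
Here $v_k=\frac1J\sum_tv_{k,t}$, where $v_{k,t}$ is the point of $\operatorname{range}Q_t\cap\{\|v\|\le D\}$ nearest to $v_{k-1}-a_kg_2(W^{(0)}+y_k)$. It is found by applying $Q_t$ and rescaling if necessary. The submitted increment is $s_t=a_kv_{k,t}/J$.

### 3.4 THEORETICAL PERFORMANCE ANALYSIS

Write $G_k=\mathcal L_2(W^{(0)})-\mathcal L_2(W^{(k)})$ for the progress on the new task. Our main result is the following.

**Theorem 3.3.** *Let Assumption 3.1 hold. Both updates use $K$ gradients and at most $(\ell+1)^2JK$ local projections, where $\ell=\lceil\log_2\min\{m,JK\}\rceil$.*

*(1) If $\mathcal L_2$ is convex, then for every $U\in W^{(0)}+S^\perp$ with $\|U-W^{(0)}\|\le D$, Update 2 satisfies*
$$\mathcal L_2(W^{(K)})-\mathcal L_2(U)\le\frac{2HD^2}{K^2}\ \text{ on every run},\qquad \mathbb E\,\mathcal L_1(W^{(K)})-\mathcal L_1(U)\le\frac{3\rho D^2}{JK}.$$

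*(2) Without convexity, Update 1 with $0<\alpha\le1/H$ satisfies, on every run,*
$$\frac1K\sum_{k=0}^{K-1}\|\Pi\nabla\mathcal F(W^{(k)})\|^2\le\frac{2G_K}{\alpha K}.\tag{4}$$
*For every stopping time $\tau\le K$, it also satisfies*
$$\mathbb E\big[\mathcal L_1(W^{(\tau)})-\mathcal L_1(W^{(0)})\big]_+\le\frac{4\alpha\rho}{J}\,\mathbb E\,G_\tau.\tag{5}$$
*In particular, if $J\ge8\alpha\rho$, then $\mathbb E\,\mathcal F(W^{(\tau)})\le\mathcal F(W^{(0)})-\frac12\mathbb E\,G_\tau$ and*
$$\mathbb E\min_{k<K}\|\Pi\nabla\mathcal F(W^{(k)})\|^2\le\frac{4\,[\mathcal F(W^{(0)})-\inf\mathcal F]}{\alpha K}.\tag{6}$$

Inequality (4) is the standard guarantee of the full-rank update, with the same constant. When $\rho=H$, the choice $J=1$ and $\alpha=1/(8H)$ already gives (6). Unlike the bound of Shang et al., the right side tends to zero. Part (1) gives convergence to the minimum of $\mathcal F$ whenever a joint minimizer lies in $W^{(0)}+S^\perp$ within distance $D$. The proof is in Appendix B.

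We next show that the squared logarithm is needed.

**Definition 3.4 (Gradient Projection Method).** Let $\bar Q_k$ be the projector onto the orthogonal complement of $g_1(W^{(0)})$ and of all local projection outputs obtained up to step $k$. A *gradient projection method* takes steps
$$W^{(k+1)}=W^{(k)}-\alpha M_kg_2(W^{(k)}),\qquad \bar Q_k\preceq M_k\preceq \mathrm{Id},$$
with $M_k$ symmetric. Its queries and its choice of $M_k$ may depend arbitrarily on the local spaces, the gradients seen so far, and random bits.

This class contains Update 1 and the update analyzed by Shang et al. It also contains methods that only damp the protected directions.

**Theorem 3.5.** *Let $N\ge1$ and $m\ge2N$. All instances below satisfy Assumption 3.1.*

*(1) There are absolute constants $c,\kappa_0>0$ with the following property. Suppose that $\kappa:=K\ln^2K/(K+N)\ge\kappa_0$. For every gradient projection method with $\alpha=1/H$ that uses at most $N$ local projections in $K$ steps, some instance has*
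$$\mathbb E\,\mathcal L_1(W^{(K)})-\mathcal L_1(W^{(0)})\ge c\,\kappa\,\frac\rho H\,\mathbb E\,G_K>0 .$$

*In the next two parts, consider any randomized algorithm that knows $\mathcal L_2$ and $g_1(W^{(0)})$, inspects at most $N$ local spaces, and outputs $\hat W$.*

*(2) Let $0<\varepsilon^2\le H\Delta/4$. Suppose that $\mathbb E\|\Pi\nabla\mathcal F(\hat W)\|^2\le\varepsilon^2$ on every instance with $\mathcal L_2(W^{(0)})-\inf\mathcal L_2\le\Delta$. Then on one such instance*
$$\mathbb E\,\mathcal L_1(\hat W)-\mathcal L_1(W^{(0)})\ge\frac{3\rho\Delta^2}{1024\,N\varepsilon^2}.$$

*(3) Let $\rho\le H$ and $D>0$. There are a convex instance and a point $U\in W^{(0)}+S^\perp$ with $\|U-W^{(0)}\|\le D$ such that $\mathbb E\,\mathcal F(\hat W)-\mathcal F(U)\ge\rho D^2/(2048N)$.*

To interpret part (1), suppose a method uses $b$ local projections per step and keeps the ratio of forgetting to progress at $O(\rho/H)$ for all $K$. Take $K=\lfloor\sqrt m\rfloor$. Either $b>\sqrt m/2$, or part (1) forces $\ln^2K/(1+b)=O(1)$. In both cases $b=\Omega(\log^2m)$, which matches Theorem 3.3.

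For part (2), run Update 1 with $\alpha=1/H$ and $K=\lceil2H\Delta/\varepsilon^2\rceil$, and return a uniformly random iterate among the first $K$. With $N=(\ell+1)^2JK$, its expected forgetting is at most $12(\ell+1)^2\rho\Delta^2/(N\varepsilon^2)$. The proof of Theorem 3.5 is in Appendix C.

For convex tasks, the logarithms can be removed if we ask only for a bound on the expected joint loss. The comparator can then be arbitrary.

**Theorem 3.6.** *Let Assumption 3.1 hold with both losses convex. For every integer $b\ge1$, there is a method using $K$ gradients and $N=bK$ local projections such that, for every $U$,*
$$\mathbb E\,\mathcal F(W^{(K)})-\mathcal F(U)\le4\|U-W^{(0)}\|^2\max\Big\{\frac{H+\rho}{K^2},\frac\rho N\Big\}+\rho\,\Phi(U-W^{(0)}).$$

In particular, $U$ may be the unrestricted joint minimizer. For $\rho=H$, none of the three terms can be improved beyond a constant factor uniformly in $m$. The first matches the lower bound for randomized smooth convex minimization [Woodworth and Srebro, 2016]. The second matches Theorem 3.5(3), and the third is forced by the second example in Section 4. The proof is in Appendix D.

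Finally, consider $T\ge2$ tasks. Let $W_j$ be the model after task $j$, and learn each of the tasks $2,\dots,T$ by $K$ steps of Update 1. Run a single copy of Algorithm 1 throughout, over all $(T-1)m$ anchors, with two changes:

- An anchor of task $j$ sees only the increments made after task $j$. Until then it contributes zero.
- The stored gradient is the sum of $\nabla\mathcal L_j(W_j)$ over the finished tasks.

**Corollary 3.7.** *Let each $\mathcal L_j$ with $j\ge2$ be $H$-smooth, and let $0<\alpha\le1/H$. Let each $\mathcal L_j$ with $j<T$ satisfy Assumption 3.1(b) at $W_j$ with its own $m$ local spaces. Then (4) holds during each task, with $\mathcal F$ the sum of the losses so far and $S$ the sum of all earlier local spaces. Moreover,*
$$\frac1{T-1}\sum_{j<T}\mathbb E\big[\mathcal L_j(W_T)-\mathcal L_j(W_j)\big]\le\frac{4\alpha\rho}J\sum_{j=2}^T\mathbb E\big[\mathcal L_j(W_{j-1})-\mathcal L_j(W_j)\big].$$
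*The amortized cost is $O(J\log^2(Tm))$ local projections per step.*

The proof is in Appendix E.

## 4 EXAMPLES

We report no experiments. Three exact examples explain the form of our results.

**1) The Earlier Convergence Assertions.** Take $W^{(0)}=0$ in $\mathbb R^2$, and let the projected local space be the first axis. Put
$$\psi(t)=\sqrt{1+(t-1)^2},\qquad\mathcal L_1=\psi(w_1)+\psi(w_2),\qquad\mathcal L_2=\tfrac9{16}\mathcal L_1 .$$
Both losses are convex, $\sqrt2$-Lipschitz and $1$-smooth. In Theorem 3.4 of Shang et al., take $\gamma=1/2$. The required lower bound on their alignment parameter $\lambda_1$ is then $0$, and their sufficient projection condition holds with $\lambda_1=1/\sqrt2$. Yet their update keeps $w_1=0$. At every step,
$$\mathcal F-\min\mathcal F\ge\tfrac{25}{16}(\sqrt2-1),\qquad\|\nabla\mathcal F\|\ge\tfrac{25}{16\sqrt2}.$$

Their displayed non-convex inequality is true, but it holds for every sequence starting at $W^{(0)}$. Its residual is at least $4\sum_i\|g_i(W^{(0)})\|^2$, which already bounds $\|\nabla\mathcal F(W^{(0)})\|^2$.

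**2) Why $\Pi$ and $\Phi$ Appear.** On $\mathbb R$, take $m=1$, $S=\mathbb R$, $W^{(0)}=0$, $H=\rho=1$ and $\mathcal L_2=(w-1)^2/2$. The old losses $0$ and $w^2/2$ leave the same stored space and gradient. The two joint gradients are $w-1$ and $2w-1$, and one of them has magnitude at least $1/3$ at every point. The two optimality gaps sum to at least $1/12$, while $\Phi\le1$ at both minimizers. Hence no method using only the stored information can drop $\Pi$ from (6), or the last term from Theorem 3.6.

**3) Projection Without Memory.** In $\mathbb R^2$, let one local space be the first axis and the other $m-1$ be the second axis, with $m$ even. Take $W^{(0)}=0$, $\mathcal L_1=\rho w_1^2/(2m)$ and $\mathcal L_2=-w_1$. Suppose each step projects out a fresh random half of the spaces. Then $\mathbb E\,G_K=\mathbb E\,w_1=\alpha K/2$, and Jensen's inequality gives
$$\mathbb E\,\mathcal L_1(W^{(K)})\ge\frac{\alpha\rho K}{4m}\,\mathbb E\,G_K .$$
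This ratio is unbounded in $K$, whereas the ratio in (5) is constant.

## 5 CONCLUSION

We showed that $O(\log^2m)$ local projections per step recover the convergence guarantee of full-rank projection, with forgetting proportional to progress. For gradient projection methods at step size $1/H$, this number is optimal.

For unrestricted algorithms on non-convex losses, a squared logarithmic gap remains between our upper and lower bounds. Our lower bounds also assume $m\ge2N$, so they leave open the best total cost when $m$ is small and very little forgetting is allowed.

## References

R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, and E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. *ICML*, 2023.

H. Asi, V. Feldman, T. Koren, and K. Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. *ICML*, 2021.

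A. Auslender and M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. *SIAM Journal on Optimization*, 2006.

A. Chakraborty and A. Nedić. Randomized feasibility methods for constrained optimization with adaptive step sizes. arXiv:2601.20076, 2026.

T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. *ACM TISSEC*, 2011.

A. Chaudhry, M. Ranzato, M. Rohrbach, and M. Elhoseiny. Efficient lifelong learning with A-GEM. *ICLR*, 2019.

T. Doan, M. Bennani, B. Mazoure, G. Rabusseau, and P. Alquier. A theoretical analysis of catastrophic forgetting through the NTK overlap matrix. *AISTATS*, 2021.

C. Dwork, M. Naor, T. Pitassi, and G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.

C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

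M. Farajtabar, N. Azizan, A. Mott, and A. Li. Orthogonal gradient descent for continual learning. *AISTATS*, 2020.

M. Henzinger, J. Upadhyay, and S. Upadhyay. Almost tight error bounds on differentially private continual counting. *SODA*, 2023.

M. Hestenes and E. Stiefel. Methods of conjugate gradients for solving linear systems. *Journal of Research of the National Bureau of Standards*, 1952.

R. Huang, J. Zhang, and A. Alacaoglu. Stochastic smoothed primal-dual algorithms for nonconvex optimization with linear inequality constraints. arXiv:2504.07607, 2025.

G. Lan. An optimal method for stochastic composite optimization. *Mathematical Programming*, 2012.

Z. Li, H. Bao, X. Zhang, and P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*, 2021.

S. Lin, L. Yang, D. Fan, and J. Zhang. Beyond not-forgetting: Continual learning with backward knowledge transfer. *NeurIPS*, 2022.

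Y. Min, B. Wright, J. Bernstein, and N. Azizan. SketchOGD: Memory-efficient continual learning. arXiv:2305.16424, 2023.

H. L. Montgomery and R. C. Vaughan. Hilbert's inequality. *Journal of the London Mathematical Society*, 1974.

A. Nedić. Random algorithms for convex minimization problems. *Mathematical Programming*, 2011.

Y. Peng, Z. Tang, and W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

G. Saha, I. Garg, and K. Roy. Gradient projection memory for continual learning. *ICLR*, 2021.

J. Shang, S. Shao, T. Tong, F. Yang, Y. Chen, Y. Jiao, J. Liu, and Y. Gao. Divide and orthogonalize: Efficient continual learning with local model space projection. *UAI*, 2025.

H. M. T. Sin, J. Wang, and A. Suzuki. Overlooked tangential dilemma in continual learning: Stability–plasticity dilemma in projection and regularization methods. arXiv:2612.43795, 2026.

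B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

B. Woodworth and N. Srebro. An even more optimal stochastic optimization algorithm: Minibatching and interpolation learning. *NeurIPS*, 2021.

# Appendix

## A PROOF OF LEMMA 3.2

*Proof.* We prove a form that also covers Corollary 3.7. Give each anchor $q$ a fixed activation round $t_q\ge0$, and let $P_q$ be determined by the end of that round. Define
$$s_I^q=\sum_{t\in I,\ t>t_q}s_t,\qquad\Phi_I=\frac1m\sum_q\|P_qs_I^q\|^2,\qquad\bar z_I=\frac1m\sum_qP_qs_I^q .$$
Algorithm 1 now applies $P_q$ to $s_I^q$, and Step 4 appends $\bar z_{[1,t]}$. The lemma is the case where every $t_q=0$.

Every listed vector lies in the sum of the active local spaces. This proves the claim about the range of $Q_t$. Put $\mathcal E=\mathbb E\sum_t\|s_t\|^2$. We must show that $\mathbb E\,\Phi_{[1,R]}\le4\mathcal E$.

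*Blocks.* The vector $\bar z_I$ is additive over disjoint sets. If every round of $I$ precedes every round of $I'$, then
$$\Phi_{I\cup I'}=\Phi_I+\Phi_{I'}+2\langle\bar z_I,s_{I'}\rangle.\tag{7}$$
Indeed, the cross term for anchor $q$ is $2\langle P_qs_I^q,s_{I'}^q\rangle$, and $s_I^q\ne0$ implies $s_{I'}^q=s_{I'}$.

For the analysis, continue the rule with zero increments and the same $\ell$ until the number of rounds is a multiple of $2^\ell$. A *block of level $j$* is an interval $(i2^j,(i+1)2^j]$ of rounds. For $0\le j\le\ell$, let $\varphi_j$ be the sum of $\mathbb E\,\Phi_B$ over the blocks $B$ of level $j$.

Throughout a level-$\ell$ block starting after round $t>0$, the list contains $\bar z_{[1,t]}$. By (7), the cross terms between level-$\ell$ blocks vanish. Hence $\mathbb E\,\Phi_{[1,R]}=\varphi_\ell$. Also $\varphi_0\le\mathcal E$, because $\Phi_{\{t\}}\le\|s_t\|^2$. This settles the case $\ell=0$.

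*Cross terms inside a block.* Fix $1\le j\le\ell$. Let $\mathcal I(t,j)$ be the family of blocks of level below $j$ whose vectors $z_I$ are in the list at round $t$. This family is deterministic, and it corresponds to the binary digits of $(t-1)\bmod2^j$. If $B$ is the level-$j$ block containing $t$, then $\mathcal I(t,j)$ partitions $B\cap[1,t-1]$.

Put $\xi_I=\bar z_I-z_I$ and $e_{t,j}=\sum_{I\in\mathcal I(t,j)}\xi_I$. Apply (7) one round at a time, and use $\langle z_I,s_t\rangle=0$ for each $I\in\mathcal I(t,j)$. This gives
$$\Phi_B=\sum_{t\in B}\Phi_{\{t\}}+2\sum_{t\in B}\langle e_{t,j},s_t\rangle.\tag{8}$$

*Variance.* Condition on everything that precedes the draw of the anchors for $I$. Then $\xi_I$ has mean zero and second moment at most $\Phi_I/(2\ell|I|)$. Distinct blocks are sampled in distinct rounds, so $\mathbb E\langle\xi_I,\xi_{I'}\rangle=0$ for $I\ne I'$. Each $z_I$ stays in the list for $|I|$ rounds. Therefore
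$$\sum_t\mathbb E\|e_{t,j}\|^2=\sum_t\sum_{I\in\mathcal I(t,j)}\mathbb E\|\xi_I\|^2\le\frac1{2\ell}\sum_{i<j}\varphi_i .$$

*Induction.* Sum (8) over $B$ and apply Cauchy–Schwarz. This step does not require $s_t$ to be independent of the errors. We obtain
$$\varphi_j\le\mathcal E+2\Big(\frac{\mathcal E}{2\ell}\sum_{i<j}\varphi_i\Big)^{1/2}.$$
If $\varphi_i\le4\mathcal E$ for all $i<j\le\ell$, the right side is at most $(1+2\sqrt2)\mathcal E\le4\mathcal E$. Hence $\varphi_\ell\le4\mathcal E$. □

## B PROOF OF THEOREM 3.3

*Proof.* The projection count is (2). Every increment is orthogonal to $g_1(W^{(0)})$, and $W^{(k)}-W^{(0)}$ is a linear combination of increments. So (1) gives
$$\mathcal L_1(W^{(k)})-\mathcal L_1(W^{(0)})\le\tfrac\rho2\Phi(W^{(k)}-W^{(0)}).\tag{9}$$

(1) We first record the standard inequality for the scheme (3). Let $f$ be convex and $\beta$-smooth, and let $f_k$ be its linearization at $y_k$. Since $x_k-y_k=\frac{a_k}{A_k}(v_k-v_{k-1})$, smoothness gives
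$$A_kf(x_k)\le A_{k-1}f_k(x_{k-1})+a_kf_k(v_k)+\frac{\beta a_k^2}{2A_k}\|v_k-v_{k-1}\|^2 .$$
Using $f_k\le f$, we get for every $u$
$$A_kf(x_k)\le A_{k-1}f(x_{k-1})+a_kf_k(u)+a_k\langle\nabla f(y_k),v_k-u\rangle+\frac{\beta a_k^2}{2A_k}\|v_k-v_{k-1}\|^2.\tag{10}$$

Take $f(x)=\mathcal L_2(W^{(0)}+x)$, $\beta=H$ and $u=U-W^{(0)}$. By Lemma 3.2, $u$ belongs to the convex set that defines $v_{k,t}$. The optimality condition for the nearest point yields
$$2a_k\langle\nabla f(y_k),v_{k,t}-u\rangle\le\|v_{k-1}-u\|^2-\|v_{k,t}-u\|^2-\|v_{k,t}-v_{k-1}\|^2 .$$
Averaging over $t$ and using convexity of the squared norm gives the same inequality with $v_k$ in place of $v_{k,t}$.

Here $A_k=k(k+1)/(4H)\ge Ha_k^2$. Substituting in (10) and summing over $k$ gives $A_K[f(x_K)-f(u)]\le\|u\|^2/2$. This is the first claim.

Next, $x_K=A_K^{-1}\sum_{t=1}^Rs_t$, and $\|s_t\|\le a_kD/J$ during step $k$. By Lemma 3.2,
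$$\mathbb E\,\Phi(x_K)\le\frac{4D^2}{J}\cdot\frac{\sum_ka_k^2}{A_K^2}=\frac{4D^2}J\cdot\frac{2(2K+1)}{3K(K+1)}\le\frac{16D^2}{3JK}.$$
Since $g_1$ takes values in $S$, we have $\mathcal L_1(U)=\mathcal L_1(W^{(0)})$. The second claim now follows from (9).

(2) Let $g=g_2(W^{(k)})$, $\delta=W^{(k+1)}-W^{(k)}$ and $d_k=\frac1J\sum_t\|Q_tg\|^2$, with the sum over the rounds of step $k$. Then
$$\langle g,\delta\rangle=-\alpha d_k,\qquad\|\delta\|^2\le\alpha^2d_k,\qquad\sum_t\|s_t\|^2=\frac{\alpha^2d_k}J .$$
Smoothness and $\alpha\le1/H$ give $G_{k+1}-G_k\ge\alpha d_k/2$. Since $\operatorname{range}Q_t\supseteq S^\perp$ and $\Pi g_1=0$,
$$d_k\ge\|\Pi g\|^2=\|\Pi\nabla\mathcal F(W^{(k)})\|^2 .$$
Summing over $k$ proves (4).

Now replace all increments after round $J\tau$ by zero. Because $\tau$ is a stopping time, Lemma 3.2 applies to this sequence. It gives
$$\mathbb E\,\Phi(W^{(\tau)}-W^{(0)})\le\frac{4\alpha^2}J\,\mathbb E\sum_{k<\tau}d_k\le\frac{8\alpha}J\,\mathbb E\,G_\tau .$$
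Together with (9), this proves (5).

If $J\ge8\alpha\rho$, then (5) gives $\mathbb E\,\mathcal F(W^{(\tau)})\le\mathcal F(W^{(0)})-\frac12\mathbb E\,G_\tau$. Taking $\tau=K$ yields $\mathbb E\,G_K\le2[\mathcal F(W^{(0)})-\inf\mathcal F]$, and (6) follows from (4). □

## C PROOF OF THEOREM 3.5

*Proof.* (1) We use Hilbert's inequality [Montgomery and Vaughan, 1974]: a finite matrix with entries $1/(j-i)$ for $i\ne j$ and zero diagonal has operator norm at most $\pi$.

*The instance.* Write $W=(z;w_0,\dots,w_m)\in\mathbb R\times(\mathbb R^d)^{m+1}$, with $d$ large and $W^{(0)}=0$. Let $S_q$ consist of the vectors with $w_0=w_q$ and all other components zero. If the $w_i$ are read as the columns of a layer, this is a local basis of rank one. We have $\|P_qW\|^2=\|w_0+w_q\|^2/2$. Set $\mathcal L_1=\frac\rho2\Phi$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Put
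$$h(y,w)=w-\chi(y)\,w\,\chi(w^2-1).$$
Draw a uniformly random orthonormal family $e_1,\dots,e_K$ in $\mathbb R^d$, and define
$$\mathcal L_2(W)=-Hz-\frac HC\sum_{i=1}^Kh\big(z-i+1,\langle e_i,w_0\rangle\big).$$
The first and second derivatives of $h$ are bounded. At any $z$, at most one summand has a nonzero derivative involving $z$. The Hessian in $w_0$ is diagonal in the directions $e_i$. Thus $\mathcal L_2$ is $H$-smooth for a suitable absolute constant $C\ge1$.

Let $\gamma_k=e_1+\dots+e_k$. If $z=k\in\{0,\dots,K-1\}$ and $|\langle e_i,w_0\rangle|\le1$ for all $i>k$, then the gradient of $\mathcal L_2$ equals
$$g^k:=-H\,(1;\gamma_k/C,0,\dots,0).$$

*The trajectory.* Consider an ideal run in which the method is fed $g^k$ at step $k$. Since $0\preceq\mathrm{Id}-M_k\preceq\mathrm{Id}-\bar Q_k$, the range of $\mathrm{Id}-M_k$ lies in the span of the outputs. Consequently $z^{(k)}=k$, and $w_q^{(k)}=0$ for every anchor $q$ that is never queried. Also $\|w_0^{(k)}\|\le K^{3/2}$.

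In this run, $w_0^{(k)}$ depends only on $e_1,\dots,e_{k-1}$ and the random bits. For $i>k$ we therefore have $\mathbb E\langle e_i,w_0^{(k)}\rangle^2\le K^3/(d-K)$. By Markov's inequality and a union bound, the event
$$\mathcal G=\{|\langle e_i,w_0^{(k)}\rangle|\le1\text{ for all }0\le k<i\le K\}$$
has probability at least $1-K^5/(d-K)$. On $\mathcal G$, induction on $k$ shows that the actual run equals the ideal one. We work on $\mathcal G$ until the last paragraph.

*The projected gradients are large.* Let $\bar Q$ be the projector onto the orthogonal complement of all the outputs. Let $U_q\subseteq\mathbb R^d$ be the span of the $w_0$-components of the outputs from anchor $q$, so that $\sum_q\dim U_q\le N$. For $0\le k<K$, define
$$v_k=\sum_{i\le K,\ i\ne k+1}\frac{e_i}{k+1-i},\qquad\tilde v_k=\big(0;\,v_k,\,-\mathrm{Proj}_{U_1}v_k,\dots,-\mathrm{Proj}_{U_m}v_k\big).$$
Each $\tilde v_k$ is orthogonal to every output, so $\bar Q\tilde v_k=\tilde v_k$. By Hilbert's inequality, the matrix $V$ with columns $v_k$ has norm at most $\pi$. Hence
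$$\sum_k\|\tilde v_k\|^2=\|V\|_F^2+\sum_q\|\mathrm{Proj}_{U_q}V\|_F^2\le\pi^2(K+N).$$
On the other hand, $\langle\gamma_k,v_k\rangle=\sum_{j=1}^k1/j\ge\ln(k+1)$. These inner products sum to at least $\ln K!\ge\frac K2\ln K$. By Cauchy–Schwarz,
$$\sum_k\|\bar Qg^k\|^2\ge\frac{\big(\sum_k\langle g^k,\tilde v_k\rangle\big)^2}{\sum_k\|\tilde v_k\|^2}\ge\frac{H^2K\kappa}{4\pi^2C^2}.$$

*Large progress forces forgetting.* Smoothness, $M_k^2\preceq M_k$ and $M_k\succeq\bar Q$ give
$$G_K\ge\frac1{2H}\sum_k\langle g^k,M_kg^k\rangle\ge\frac{HK\kappa}{8\pi^2C^2}.\tag{11}$$
Set $\kappa_0=16\pi^2C^2$, so that $G_K\ge2HK$. Since $z^{(K)}=K$, we also have
$$G_K=HK+\frac HC\langle\gamma_K,w_0^{(K)}\rangle .$$
It follows that $\frac HC\sqrt K\,\|w_0^{(K)}\|\ge G_K/2$. At least half of the anchors are never queried, so $\Phi(W^{(K)})\ge\|w_0^{(K)}\|^2/4$. Using (11) once more,
$$\mathcal L_1(W^{(K)})\ge\frac\rho8\cdot\frac{C^2G_K^2}{4H^2K}\ge\frac{\rho\kappa}{256\pi^2H}\,G_K .$$

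On every run, $G_K$ is positive and is bounded by a quantity depending only on $H$ and $K$. For large $d$ we therefore have $\mathbb E[G_K\mathbf 1_{\mathcal G}]\ge\frac12\mathbb E\,G_K$. The claim holds with $c=1/(512\pi^2)$ on average over the family $(e_i)$, and hence for some fixed family.

(2) Work in $\mathbb R^2$ with $W^{(0)}=0$. For $Z\subseteq[m]$, let $S_q$ be the first axis if $q\in Z$, and the second axis otherwise. Put $\mathcal L_1=\rho|Z|w_1^2/(2m)$, which satisfies Assumption 3.1(b). Let
$$p=\frac{\lfloor m/(2N)\rfloor}m\in\Big[\frac1{4N},\frac1{2N}\Big].$$

Condition on a run with $Z=\emptyset$. A uniformly random set of size $pm$ avoids all the inspected anchors with probability at least $1/2$. When it does, the run on that set is identical. Thus, for $\zeta>0$,
$$\Pr\nolimits_\emptyset(\hat w_1\ge\zeta)\ge\tfrac34\quad\Longrightarrow\quad\mathbb E_Z\,\mathcal L_1(\hat W)\ge\tfrac3{16}\rho p\zeta^2\ \text{ for some }Z\text{ of size }pm.\tag{12}$$

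Take $\zeta=\Delta/(4\varepsilon)$. Let $\mathcal L_2$ depend only on $w_1$. Its derivative is $-2\varepsilon$ up to $\zeta$, then rises with slope $H$ to zero and stays there. The initial gap is $\Delta/2+2\varepsilon^2/H\le\Delta$.

For $Z=\emptyset$, we have $\|\Pi\nabla\mathcal F\|^2=4\varepsilon^2$ wherever $w_1<\zeta$. The accuracy guarantee therefore implies the hypothesis of (12). Its conclusion, with $p\ge1/(4N)$, is the claim.

(3) Use the same family with $\mathcal L_2=\frac\eta2(w_1-D)^2$, where $\eta=\rho p/16\le H$. For $Z=\emptyset$, take $U=(D,0)$. If the expected excess over $\mathcal F(U)=0$ is at least $\eta D^2/32\ge\rho D^2/(2048N)$, we are done.

Otherwise, Markov's inequality gives $\Pr_\emptyset(\hat w_1<D/2)\le1/4$. By (12), some $Z$ has $\mathbb E_Z\,\mathcal F(\hat W)\ge3\eta D^2/4$. On that instance $U=0$ has $\mathcal F(U)=\eta D^2/2$, so the excess is at least $\eta D^2/4$. □

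## D PROOF OF THEOREM 3.6

*Proof.* Let $\beta=H+\rho$ and $u=U-W^{(0)}$, and define the convex, $\beta$-smooth function
$$f(x)=\mathcal L_2(W^{(0)}+x)+\mathcal L_1(W^{(0)})+\langle g_1(W^{(0)}),x\rangle+\tfrac\rho2\Phi(x).$$
By (1) and the convexity of $\mathcal L_1$,
$$\mathcal F(W^{(0)}+x)\le f(x)\le\mathcal F(W^{(0)}+x)+\tfrac\rho2\Phi(x).\tag{13}$$

Run the scheme (3) with $a_k=\min\{k/(4\beta),\,b/(4\rho)\}$ and $v_k=v_{k-1}-a_k\hat g_k$. Here
$$\hat g_k=g_2(W^{(0)}+y_k)+g_1(W^{(0)})+\frac\rho b\sum_{i=1}^bP_{q_i}y_k ,$$
with fresh independent uniform anchors $q_i$. Since $a_i\ge ia_k/k$ for $i\le k$, we have $A_k\ge ka_k/2$. Hence $\beta a_k^2/A_k\le1/2$.

The error $\xi_k=\hat g_k-\nabla f(y_k)$ has conditional mean zero, and
$$a_k^2\,\mathbb E\big[\|\xi_k\|^2\mid\text{past}\big]\le\frac{a_k^2\rho^2}b\Phi(y_k)\le\frac{a_k\rho}2\big[\Phi(u-y_k)+\Phi(u)\big].\tag{14}$$
The definition of $v_k$ and Young's inequality give
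$$\begin{aligned}a_k\langle\nabla f(y_k),v_k-u\rangle\le{}&\tfrac12\|v_{k-1}-u\|^2-\tfrac12\|v_k-u\|^2-\tfrac14\|v_k-v_{k-1}\|^2\\&-a_k\langle\xi_k,v_{k-1}-u\rangle+a_k^2\|\xi_k\|^2 .\end{aligned}$$
Because $f-\frac\rho2\Phi$ is convex, the linearization $f_k$ satisfies $f_k(u)\le f(u)-\frac\rho2\Phi(u-y_k)$.

Insert the last two bounds in (10), take expectations and use (14). The terms in $\Phi(u-y_k)$ cancel, and those in $\|v_k-v_{k-1}\|^2$ have a nonpositive sum. Summing over $k$ gives
$$\mathbb E f(x_K)\le f(u)+\frac\rho2\Phi(u)+\frac{\|u\|^2}{2A_K}.$$
Now apply (13) and the bound $1/(2A_K)\le1/(Ka_K)=4\max\{\beta/K^2,\rho/N\}$. □

## E PROOF OF COROLLARY 3.7

*Proof.* Apply Appendix A with $(T-1)m$ anchors and $R=(T-1)JK$ rounds. The anchors of task $j$ have activation round $(j-1)JK$. During each task, all listed vectors lie in the sum of the earlier local spaces. The descent argument of Appendix B therefore gives (4) for that task. Summed over tasks, it also gives
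$$\sum_{t=1}^R\|s_t\|^2\le\frac{2\alpha}J\sum_{j=2}^T\big[\mathcal L_j(W_{j-1})-\mathcal L_j(W_j)\big].$$

Apply (1) to each task $j<T$ with $x=W_T-W_j$, and average over $j$. The quadratic terms average to $\frac\rho2\Phi_{[1,R]}$. The linear terms vanish, because the increments are orthogonal to the stored gradient:
$$\sum_{j<T}\langle\nabla\mathcal L_j(W_j),W_T-W_j\rangle=\sum_{i=2}^T\Big\langle\sum_{j<i}\nabla\mathcal L_j(W_j),\,W_i-W_{i-1}\Big\rangle=0 .$$
The forgetting bound now follows from $\mathbb E\,\Phi_{[1,R]}\le4\,\mathbb E\sum_t\|s_t\|^2$. The cost follows from (2). □
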